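\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\bX}{\bm{X}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Binary Information Games Characterize\\ the Random-Order Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
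Information Attribution splits the mutual information between $n$ inputs and a target by applying a value to a coalitional game whose players are the sets of inputs. The known characterizations of the values suitable for this purpose impose their axioms on all games, although on fixed state spaces few games may come from a probability distribution. We prove that the games of binary variables suffice. Consider a rule which depends on the distribution only through its game and is additive over independent systems. If the rule is efficient, nonnegative, and assigns zero to null players whenever all inputs and the target are binary, then it is a random-order value, on all finite state spaces. This strengthens the characterization of positive sharing values by Kroupa, Vannucci, and Votroubek. The proof constructs binary distributions in which one prescribed marginal contribution of a player dominates all its other marginal contributions. As a consequence, explicit linear inequalities decide which sharing values solve the information decomposition problem for binary variables. For $n\geq 3$, we also disprove the conjecture of the same authors about inconsistent selectors.
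\end{abstract}

\end{frontmatter}

\section{Introduction}
Cooperative game theory is a common source of methods for dividing the information about a target among the variables that carry it. One defines a game from the data and applies a value to it. The axioms of the value then serve as the justification of the method. SAGE \cite{Covert} treats individual features in this way. Information Attribution, due to Ay, Polani, and Virgo \cite{APV}, treats the \emph{sets} of input variables as players. It uses the hierarchical value of Faigle and Kern \cite{FK} to decompose the mutual information into nonnegative terms.

Kroupa, Vannucci, and Votroubek \cite{KVV} asked which other values can play this role. Their main characterization \cite[Proposition 2]{KVV} says that a positive value satisfies Linearity, Efficiency, and Null player axiom exactly when it is a sharing value. They also located the random-order values among the sharing values \cite[Proposition 3]{KVV}. These results belong to a line of work that starts with Weber \cite{Weber} and continues with games under restricted cooperation \cite{Bilbao,Aguilera,ARS}.

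In all these characterizations the axioms are imposed on every game. A decomposition of information, however, is only applied to games that come from probability distributions. As observed in \cite{KVV}, these games do not form a convex set when the state spaces are fixed, and this was one of the reasons for passing to all games. The passage leaves the original question open:
\begin{quote}
Which values give a nonnegative decomposition of the mutual information for all distributions on the given state spaces?
\end{quote}
A value could conceivably be negative on some monotone game and still be nonnegative on every game of interest. We show that, under the remaining axioms, this never happens.

We fix the assumptions in Section \ref{sec:assum}, recall the games in Section \ref{sec:IG}, and describe the result in Section \ref{sec:brief}. The method is explained in Section \ref{sec:outline}.

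\subsection{The assumptions}\label{sec:assum}
There are $n\geq 1$ input variables $\bX=(X_1,\dots,X_n)$ and a target $Y$. Their state spaces $\calX_1,\dots,\calX_n,\calY$ are finite, and \emph{each has at least two elements}. The case in which each has exactly two elements is called \emph{binary}. The joint distribution $p$ is arbitrary. In particular, the inputs may be dependent and some states may have probability zero. Logarithms are to base $2$.

Put $V=\{1,\dots,n\}$. The subsets $A\subseteq V$ are called \emph{predictors}, and $\bX_A=(X_i)_{i\in A}$. We write $P$ for the set of all predictors, ordered by inclusion. The information decomposition problem asks for numbers $\psi_A\geq 0$, $A\in P$, whose sum is $I_p(\bX;Y)$.

\subsection{Information games}\label{sec:IG}
Let $S$ be a nonempty down-set of $P$. Call a distribution $p'$ \emph{$S$-admissible} if it has the same marginals as $p$ on $\bX$ and on $(\bX_A,Y)$ for every $A\in S$. The \emph{information game} of $p$ is
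\begin{equation}\label{eq:game}
v_p(S)=\min\{I_{p'}(\bX;Y)\mid p' \text{ is $S$-admissible}\},\qquad v_p(\emptyset)=0.
\end{equation}
Since $\emptyset\in S$, an admissible $p'$ has the same marginal on $Y$ as $p$. Hence the minimizer is the admissible distribution of maximum entropy, and \eqref{eq:game} is the game of \cite{APV} and \cite[Appendix C]{KVV}. The game $v_p$ is monotone, and
\[
v_p(\{\emptyset\})=0,\qquad v_p(P)=I_p(\bX;Y).
\]
We denote by $\sfK$ the set of all games $v_p$ on the fixed state spaces. Adding states of probability zero does not change $v_p$, so $\sfK$ contains every binary information game.

Two independent systems with distributions $p$ and $\tilde p$ form a system with inputs $(X_i,\tilde X_i)$ and target $(Y,\tilde Y)$. Its game is
\begin{equation}\label{eq:sum}
v_{p\otimes\tilde p}=v_p+v_{\tilde p}.
\end{equation}
Indeed, a product of admissible distributions is admissible for $p\otimes\tilde p$. Conversely, a distribution admissible for $p\otimes\tilde p$ has admissible marginals on the two systems, and its entropy is at most the sum of their entropies.

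\subsection{The result, briefly}\label{sec:brief}
Our main result is Theorem \ref{thm:main}. It states that an additive value which satisfies Efficiency, Positivity, and Null player axiom \emph{on the set $\sfK$ only} is a random-order value. It compares with \cite[Proposition 2]{KVV} as follows.
\begin{enumerate}
\item Efficiency, Positivity, and Null player axiom are required only for the distributions on one choice of state spaces, which may be binary.
\item Linearity is replaced by additivity over independent systems, a property studied for other decompositions in \cite{Rauh}. The value need not be defined on any game other than an information game.
\item The value is shown to be a random-order value, and not merely a sharing value.
\end{enumerate}
The first two items are the contribution of this paper. For axioms imposed on all games, the third follows from the known flow description of values, see Section \ref{sec:other}. The random-order values yield exactly the averages over maximal chains introduced in \cite[Section 4]{APV}. The theorem therefore shows that this family of decompositions is complete among the rules that depend only on the game and satisfy the four axioms.

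\subsection{Outline and methodology}\label{sec:outline}
The difficulty is the small size of $\sfK$. Binary distributions have $2^{n+1}-1$ parameters, whereas the dimension of the space of games grows doubly exponentially (Table \ref{tab:dim}). The games used to test the axioms in the usual proofs are therefore not at our disposal.

In Section \ref{sec:coal} we study distributions in which almost all the information is carried by one rare state of the inputs. After rescaling, their games converge to simple games determined by polynomial interpolation on the support. We choose the support in three ways. The first produces the unanimity games, with a prescribed player exactly null before the limit is taken. The other two isolate the marginal contribution of a predictor $A$ to a coalition $S$. One works when the Euler characteristic of $S$ is nonzero, and the other when that of $S\cup\{A\}$ is nonzero. These two numbers differ by one, so one of the constructions always applies.

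Section \ref{sec:val} contains the main theorem, its consequences for sharing values and selectors, and a comparison with earlier work. Section \ref{sec:concl} lists open problems.

\section{Coalitional Games of Binary Variables}\label{sec:coal}

\subsection{Players and coalitions}
The \emph{players} are the predictors, and the \emph{coalitions} are the down-sets of $P$. They form a distributive lattice $\calD$. The smallest nonempty coalition is $S_0=\{\emptyset\}$, and we put $\calT=\calD\setminus\{\emptyset,S_0\}$. For $S\in\calD$, let $S^*$ be the set of maximal elements of $S$, and let $N(S)$ be the set of minimal elements of $P\setminus S$. We abbreviate $S\cup\{A\}$ to $S+A$ and $S\setminus\{A\}$ to $S-A$.

An \emph{edge} is a pair $(S,A)$ in which $S$ is a nonempty coalition and $A\in N(S)$. It leads from $S$ to the coalition $S+A$. The directed paths from $S_0$ to $P$ correspond bijectively to the linear extensions of $P$.

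The \emph{Euler characteristic} of a nonempty coalition is, with our choice of sign,
\[
\chi(S)=\sum_{B\in S}(-1)^{|B|}.
\]
Thus $\chi(P)=0$, and $\chi(S+A)=\chi(S)\pm1$ for every edge $(S,A)$.

\subsection{Coalitional games}
A \emph{game} is a function $v\colon\calD\to\R$ with $v(\emptyset)=0$. The games form a linear space $\sfG$, and the information games lie in its subspace
\[
\sfG_0=\{v\in\sfG\mid v(S_0)=0\}.
\]
The \emph{marginal contribution} along an edge $(S,A)$ is
\[
\partial_Av(S)=v(S+A)-v(S).
\]
A player $A\neq\emptyset$ is \emph{null} in $v$ if $\partial_Av(S)=0$ for all edges $(S,A)$. The player $\emptyset$ is null precisely when $v\in\sfG_0$.

The \emph{unanimity game} $u_T$ of a nonempty coalition $T$ equals $1$ on the coalitions containing $T$ and $0$ elsewhere. These games form a basis of $\sfG$, and those with $T\in\calT$ form a basis of $\sfG_0$. The coordinates of $v$ are its \emph{Harsanyi dividends} $\hat v(T)$. M\"obius inversion on a distributive lattice \cite[Section 3.9]{Stanley} gives
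\[
\hat v(T)=\sum_{\calC\subseteq T^*}(-1)^{|\calC|}v(T\setminus\calC).
\]
For $T\in\calT$ and $A\in T^*$, we can pair $\calC$ with $\calC+A$ to obtain
\begin{equation}\label{eq:div}
\hat v(T)=\sum_{\calC\subseteq T^*-A}(-1)^{|\calC|}\,\partial_Av\bigl((T\setminus\calC)-A\bigr).
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}\hline
$n$ & $2$ & $3$ & $4$ & $5$ & $6$\\ \hline
parameters of a binary $p$ & $7$ & $15$ & $31$ & $63$ & $127$\\
$\dim\sfG_0$ & $4$ & $18$ & $166$ & $7\,579$ & $7\,828\,352$\\ \hline
\end{tabular}
\caption{The number of parameters and the dimension of the space of games}
\label{tab:dim}
\end{table}

\begin{remark}
The map $p\mapsto v_p$ is definable in the real exponential field, which is o-minimal \cite{Wilkie}, and definable maps do not increase dimension \cite[Chapter 4]{Dries}. So in the binary case $\sfK$ has dimension at most $2^{n+1}-1$. For $n\geq3$ it is therefore nowhere dense in $\sfG_0$. We do not use this fact in the proofs.
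\end{remark}

\subsection{Distributions with a rare state}
In the rest of Section \ref{sec:coal}, the inputs take values in $\{0,1\}$ and the target in $\{-1,1\}$. We identify a state of $\bX$ with the set $\omega\subseteq V$ of its nonzero coordinates. The monomial $\prod_{i\in B}x_i$ becomes the function
\[
e_B(\omega)=\begin{cases}1&B\subseteq\omega,\\0&\text{otherwise.}\end{cases}
\]
Let $\Omega\subseteq P$ be the support of $\bX$. For real functions $\mu,h$ on $\Omega$, we write $\langle\mu,h\rangle=\sum_{\omega\in\Omega}\mu(\omega)h(\omega)$. The distribution $p$ has the form
\[
p(\omega,y)=\tfrac12\bigl(w(\omega)+y\,\sigma(\omega)\bigr),\qquad\omega\in\Omega,\ y=\pm1,
\]
where $w$ is the distribution of $\bX$ and $|\sigma|\leq w$. Define
\[
\kappa(t)=\tfrac12\bigl((1+t)\log(1+t)+(1-t)\log(1-t)\bigr),\qquad |t|\leq1.
\]
This function is convex and $\kappa(1)=1$. Its power series has nonnegative coefficients and contains only the powers $t^2,t^4,\dots$ Hence $0\leq\kappa(t)\leq t^2$.

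\begin{lemma}\label{lem:formula}
For every nonempty coalition $S$,
\begin{equation}\label{eq:formula}
v_p(S)=\min_\mu\sum_{\omega\in\Omega}w(\omega)\,\kappa\!\left(\frac{\mu(\omega)}{w(\omega)}\right)-\kappa\bigl(\langle\sigma,e_\emptyset\rangle\bigr),
\end{equation}
where $\mu$ ranges over the functions on $\Omega$ satisfying
\begin{equation}\label{eq:moments}
|\mu|\leq w\qquad\text{and}\qquad\langle\mu,e_B\rangle=\langle\sigma,e_B\rangle\quad\text{for all }B\in S.
\end{equation}
\end{lemma}
\begin{proof}
The distributions with input marginal $w$ are $p'=\frac12(w+y\mu)$ with $|\mu|\leq w$. The functions of $\bX_A$ are spanned by the monomials $e_B$ with $B\subseteq A$. Since $S$ is a down-set, $p'$ is $S$-admissible exactly when \eqref{eq:moments} holds. A variable with values $\pm1$ and mean $t$ has entropy $1-\kappa(t)$. Formula \eqref{eq:formula} now follows from $I(\bX;Y)=H(Y)-H(Y\mid\bX)$.
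\end{proof}

Let $\Omega\subseteq P$ have at least two elements and fix $o\in\Omega$. A \emph{signal} is a function $\lambda\colon\Omega\to\R$ with $\lambda(o)=1$. The indicator function $\one_o$ is an example. For small $\epsilon>0$, define a distribution $p_\epsilon$ by
\begin{equation}\label{eq:rare}
w(o)=\epsilon,\qquad w(\omega)=\frac{1-\epsilon}{|\Omega|-1}\quad(\omega\in\Omega,\ \omega\neq o),\qquad\sigma=\epsilon\lambda.
\end{equation}
The rare state $o$ forces $Y=1$. In all other states the target is nearly a fair coin.

\begin{definition}
A coalition $S$ \emph{detects} $o$ in $\Omega$ if $\one_o$ is a linear combination of the restrictions to $\Omega$ of the monomials $e_B$, $B\in S$. Let $g_{\Omega,o}(S)=1$ if $S$ detects $o$, and $g_{\Omega,o}(S)=0$ otherwise.
\end{definition}

Since $|\Omega|\geq2$, we have $g_{\Omega,o}\in\sfG_0$. The monomials span all functions on $\Omega$, so $g_{\Omega,o}(P)=1$. In the terminology of \cite{KW}, this game is computed by a monotone span program. Here the vectors of the program are restricted monomials, and only $\Omega$ and $o$ can be chosen.

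\begin{lemma}\label{lem:limit}
For every signal $\lambda$,
\[
v_{p_\epsilon}=\epsilon\, g_{\Omega,o}+O(\epsilon^2)\qquad\text{as }\epsilon\to0.
\]
\end{lemma}
\begin{proof}
Let $S$ be a nonempty coalition. The last term of \eqref{eq:formula} is $O(\epsilon^2)$. Moreover, if $\mu$ is $\epsilon$ times a fixed function, then the states $\omega\neq o$ contribute $O(\epsilon^2)$ to the sum in \eqref{eq:formula}, because $\kappa(t)\leq t^2$ and their weights are bounded away from zero.

Suppose that $S$ detects $o$. Then \eqref{eq:moments} forces $\mu(o)=\sigma(o)=\epsilon$, so the sum is at least $\epsilon\kappa(1)=\epsilon$. The choice $\mu=\epsilon\lambda$ gives $\epsilon+O(\epsilon^2)$.

Suppose that $S$ does not detect $o$. By linear duality, there is $\nu\colon\Omega\to\R$ with $\nu(o)=1$ and $\langle\nu,e_B\rangle=0$ for all $B\in S$. The function $\mu=\epsilon(\lambda-\nu)$ vanishes at $o$ and satisfies \eqref{eq:moments} for small $\epsilon$. Hence $0\leq v_{p_\epsilon}(S)=O(\epsilon^2)$.
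\end{proof}

\subsection{Three choices of the support}
We will use three elementary facts about a nonempty coalition $T$.
\begin{itemize}
\item The monomials $e_B$, $B\in T$, restricted to $T$, form a basis of $\R^T$. Their matrix is unitriangular with respect to any linear extension.
\item If $C\notin T$, then $e_C$ vanishes on $T$, and $e_C(V)=1$.
\item The polynomial $h_T=\sum_{B\in T}(-1)^{|B|}e_B$ satisfies
\begin{equation}\label{eq:h}
h_T(\emptyset)=1,\qquad h_T(\omega)=0\quad(\emptyset\neq\omega\in T),\qquad h_T(V)=\chi(T).
\end{equation}
\end{itemize}

The first choice of the support gives the unanimity games. A suitable signal makes a prescribed player exactly null for every small $\epsilon$. We need this because Null player axiom says nothing about approximately null players.

\begin{lemma}\label{lem:unanimity}
Let $T\in\calT$, $\Omega=T$, and $o=\emptyset$. Then $g_{\Omega,o}=u_T$. For every player $A\notin T^*$, there is a signal such that $A$ is null in all the games $v_{p_\epsilon}$.
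\end{lemma}
\begin{proof}
On $\Omega$ we have $\one_\emptyset=h_T$. This expansion uses every element of the basis $\{e_B\mid B\in T\}$, and the other monomials vanish on $\Omega$. So $S$ detects $o$ if, and only if, $T\subseteq S$.

The player $\emptyset$ is null in every information game. If $A\notin T$, then $e_A=0$ on $\Omega$. For every edge $(S,A)$, the conditions \eqref{eq:moments} for $S$ and $S+A$ then coincide. Thus $A$ is null for any signal.

In the remaining case, $\emptyset\neq A\subsetneq F$ for some $F\in T$. Put
\[
\lambda(\omega)=\begin{cases}(-1)^{|\omega|}&\omega\subseteq F,\\0&\text{otherwise.}\end{cases}
\]
Then $\lambda(\emptyset)=1$, and $\langle\lambda,e_B\rangle=\sum_{B\subseteq\omega\subseteq F}(-1)^{|\omega|}=0$ for all $B\neq F$. Hence $\mu=0$ satisfies \eqref{eq:moments} for every coalition not containing $F$, and $v_{p_\epsilon}$ vanishes on such coalitions. For an edge $(S,A)$, neither $S$ nor $S+A$ contains $F$. Therefore $\partial_Av_{p_\epsilon}(S)=0$.
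\end{proof}

The next lemma is the key step. It isolates an arbitrary edge among the edges of the same player.

\begin{lemma}\label{lem:edge}
Let $(S,A)$ be an edge and $T=S+A$. Define
\[
(\Omega,o)=\begin{cases}
\bigl(S\cup\{V\},\ \emptyset\bigr)&\text{if }\chi(S)\neq0,\\
\bigl((T\setminus\{\emptyset\})\cup\{V\},\ V\bigr)&\text{if }\chi(S)=0.
\end{cases}
\]
Then $|\Omega|\geq 2$, and for every edge $(R,A)$,
\begin{equation}\label{eq:isolate}
\partial_Ag_{\Omega,o}(R)=\begin{cases}1&R=S,\\0&R\neq S.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
First, let $\chi(S)\neq0$. Since $A\notin S$, we have $V\notin S$, and $\Omega$ contains the distinct states $\emptyset$ and $V$. The monomials $e_B$, $B\in S$, together with $e_V$ form a basis of $\R^\Omega$, again by triangularity. Every monomial $e_C$ with $C\notin S$ coincides with $e_V$ on $\Omega$. By \eqref{eq:h},
\[
\one_\emptyset=h_S-\chi(S)\,e_V\qquad\text{on }\Omega,
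\]
and all coefficients of this expansion are nonzero. So a coalition detects $o$ exactly when it contains all elements of $S$ and at least one predictor outside $S$. In other words,
\[
g_{\Omega,o}(R)=1\quad\Leftrightarrow\quad R\supsetneq S.
\]
For an edge $(R,A)$, the coalition $R+A$ detects $o$ if, and only if, $R\supseteq S$. This proves \eqref{eq:isolate}.

Now let $\chi(S)=0$. Then $\chi(T)=\pm1$. Since $\chi(P)=0$, it follows that $T\neq P$ and $V\notin T$. In particular, $\Omega$ contains the distinct states $A$ and $V$. We claim that
\begin{equation}\label{eq:second}
g_{\Omega,o}(R)=1\quad\Leftrightarrow\quad R\not\subseteq T\ \text{ or }\ R=T.
\end{equation}
If $R$ contains some $C\notin T$, then $e_C=\one_V$ on $\Omega$, so $R$ detects $o$. Suppose $R\subseteq T$. A combination of the monomials $e_B$, $B\in T$, is determined by its values on $T$. Hence it vanishes on $T\setminus\{\emptyset\}$ exactly when it is a multiple of $h_T$. By \eqref{eq:h}, the only such combination equal to $\one_V$ on $\Omega$ is $h_T/\chi(T)$. All its coefficients are nonzero, so $R$ detects $o$ exactly when $R=T$. This proves \eqref{eq:second}.

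Consider an edge $(R,A)$. If $R\not\subseteq T$, then both $R$ and $R+A$ detect $o$. If $R\subseteq T$, then $R$ does not detect $o$ because $A\notin R$, while $R+A$ detects $o$ exactly when $R+A=T$. The last equality means $R=S$, and \eqref{eq:isolate} follows.
\end{proof}

\begin{example}
Let $n=2$ and $A=\{1\}$, and write the states as binary words. For $S=S_0$ we have $\chi(S)=1$, and the support is $\{00,11\}$. The two inputs are equal, so $X_1$ contributes only when it comes first. For $S=\{\emptyset,\{2\}\}$ we have $\chi(S)=0$, and the support is $\{10,01,11\}$ with the rare state $11$. This state is detected by $x_1+x_2-1$ but by neither input alone. In the limit, $X_1$ contributes only when it comes after $X_2$.
\end{example}

The last lemma of this section will allow us to dispense with Linearity. Let $\sfK^+$ be the set of all finite sums of games in $\sfK$.

\begin{lemma}\label{lem:ball}
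The set $\sfK^+$ contains a ball of $\sfG_0$.
\end{lemma}
\begin{proof}
For $T\in\calT$ and $0<\epsilon<1$, let $v^T(\epsilon)\in\sfK$ be the game of \eqref{eq:rare} with $\Omega=T$, $o=\emptyset$, and $\lambda=\one_o$. Both $w$ and $\sigma$ are affine in $\epsilon$, and $(w,\mu)\mapsto w\kappa(\mu/w)$ is jointly convex. So the minimum in \eqref{eq:formula} is a finite convex function of $\epsilon\in(0,1)$. Consequently, $v^T$ is continuous.

Identify $\sfG_0$ with $\R^\calT$ by means of the basis $(u_T)$ and use the maximum norm. On the cube $Q=[\delta,3\delta]^\calT$, define the continuous map
\[
\Phi(x)=\sum_{T\in\calT}v^T(x_T)\in\sfK^+.
\]
By Lemmas \ref{lem:limit} and \ref{lem:unanimity}, $\Phi(x)=x+O(\delta^2)$ uniformly on $Q$. Fix $\delta$ so small that $\|\Phi(x)-x\|\leq\delta/2$ on $Q$. If $z$ is within $\delta/2$ of the center of $Q$, then $x\mapsto z+x-\Phi(x)$ maps $Q$ into itself. By Brouwer's theorem this map has a fixed point $x$, and $\Phi(x)=z$.
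\end{proof}

\section{Values}\label{sec:val}
A \emph{value} on a set of games $\sfH$ is a mapping $\phi\colon\sfH\to\R^P$. Assume that $\sfH$ contains $\sfK$ and is closed under addition. We consider the following axioms.
\begin{description}
\item[Efficiency on $\sfK$] $\sum_{A\in P}\phi_A(v)=v(P)$ for every $v\in\sfK$.
\item[Positivity on $\sfK$] $\phi_A(v)\geq0$ for every $v\in\sfK$ and $A\in P$.
\item[Null player axiom on $\sfK$] $\phi_A(v)=0$ whenever $v\in\sfK$ and $A$ is null in $v$.
\item[Additivity] $\phi(v+v')=\phi(v)+\phi(v')$ for all $v,v'\in\sfH$.
\end{description}
The first two axioms say that $\psi_A=\phi_A(v_p)$ solves the information decomposition problem on the given state spaces. Without the words ``on $\sfK$'', the axioms have their meaning from \cite{KVV}: Efficiency and Null player axiom refer to all games, and Positivity to all monotone games.

\subsection{Random-order values}
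Let $r$ be a probability distribution over the linear extensions of $P$. For a linear extension $f$, denote by $S^f_A$ the coalition of players that strictly precede $A$. The \emph{random-order value} $\phi^r$ on $\sfG$ is
\[
\phi^r_A(v)=\sum_fr(f)\bigl(v(S^f_A+A)-v(S^f_A)\bigr).
\]
It is linear and satisfies Efficiency, Positivity, and Null player axiom. The uniform distribution $r$ gives the \emph{hierarchical value} \cite{FK} used in Information Attribution.

The next two lemmas are versions of Weber's argument \cite{Weber} in the language of flows \cite{Fiorini,Aguilera}. We include their short proofs for completeness.

\begin{lemma}\label{lem:linear}
Let $\phi$ be a linear value on $\sfG_0$ and put $q(T,A)=\phi_A(u_T)$ for $T\in\calT$. Suppose that $q(T,A)=0$ whenever $A\notin T^*$. Then
\begin{equation}\label{eq:form}
\phi_A(v)=\sum_{S:\ (S,A)\text{ is an edge}}\beta(S,A)\,\partial_Av(S),\qquad v\in\sfG_0,\ A\in P,
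\end{equation}
where
\begin{equation}\label{eq:beta}
\beta(S,A)=\sum_{\calC\subseteq N(S)-A}(-1)^{|\calC|}\,q\bigl((S+A)\cup\calC,\,A\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By linearity, $\phi_A(v)$ is the sum of $q(T,A)\hat v(T)$ over all $T\in\calT$ with $A\in T^*$. For $A=\emptyset$ both this sum and the sum in \eqref{eq:form} are empty. For $A\neq\emptyset$, substitute \eqref{eq:div} and put $S=(T\setminus\calC)-A$. This is a bijection between the pairs $(T,\calC)$ with $\calC\subseteq T^*-A$ and the pairs $(S,\calC)$ in which $(S,A)$ is an edge and $\calC\subseteq N(S)-A$. Collecting the coefficient of $\partial_Av(S)$ gives \eqref{eq:beta}.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $\phi$ have the form \eqref{eq:form} with all $\beta(S,A)\geq0$. If $\phi$ is efficient on $\sfG_0$, then it is the restriction of a random-order value.
\end{lemma}
\begin{proof}
Let $\operatorname{in}(R)$ and $\operatorname{out}(R)$ be the sums of $\beta$ over the edges entering and leaving a nonempty coalition $R$. For $R\in\calT$, apply efficiency to the game equal to $1$ at $R$ and to $0$ elsewhere. We obtain $\operatorname{in}(R)=\operatorname{out}(R)$ for $R\neq P$, and $\operatorname{in}(P)=1$. Summing these equalities gives $\operatorname{out}(S_0)=1$.

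Start a random walk at $S_0$. From a coalition $S$ with $\operatorname{out}(S)>0$, let it follow the edge $(S,A)$ with probability $\beta(S,A)/\operatorname{out}(S)$. By induction on $|S|$, the walk visits each $S\neq P$ with probability $\operatorname{out}(S)$ and uses the edge $(S,A)$ with probability $\beta(S,A)$. It thus reaches $P$ almost surely. Its law is a distribution $r$ over linear extensions, and \eqref{eq:form} is the formula for $\phi^r$ on $\sfG_0$.
\end{proof}

\subsection{Values on information games}
We begin with linear values and do not assume Efficiency. The following result recovers the conclusion of \cite[Proposition 5]{KVV} on $\sfG_0$ from axioms imposed on $\sfK$ only.

\begin{proposition}\label{pro:linear}
Let $\phi$ be a linear value on $\sfG_0$ satisfying Null player axiom on $\sfK$. Then $\phi$ has the form \eqref{eq:form}. For every edge $(S,A)$, there are binary distributions $p_\epsilon$, independent of $\phi$, such that
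\begin{equation}\label{eq:ratio}
\lim_{\epsilon\to0}\frac{\phi_A(v_{p_\epsilon})}{I_{p_\epsilon}(\bX;Y)}=\beta(S,A).
\end{equation}
In particular, $\phi$ satisfies Positivity on $\sfK$ if, and only if, $\beta(S,A)\geq0$ for all edges.
\end{proposition}
\begin{proof}
Let $T\in\calT$ and $A\notin T^*$. Lemmas \ref{lem:limit} and \ref{lem:unanimity} provide games $v_{p_\epsilon}\in\sfK$ in which $A$ is null and such that $v_{p_\epsilon}/\epsilon\to u_T$. A linear map on $\sfG_0$ is continuous, so
\[
\phi_A(u_T)=\lim_{\epsilon\to0}\frac{\phi_A(v_{p_\epsilon})}{\epsilon}=0.
\]
Lemma \ref{lem:linear} now gives \eqref{eq:form}.

For an edge $(S,A)$, take $(\Omega,o)$ from Lemma \ref{lem:edge} and the signal $\one_o$. By Lemma \ref{lem:limit}, \eqref{eq:form}, and \eqref{eq:isolate},
\[
\lim_{\epsilon\to0}\frac{\phi_A(v_{p_\epsilon})}{\epsilon}=\phi_A(g_{\Omega,o})=\beta(S,A).
\]
Since $I_{p_\epsilon}(\bX;Y)=v_{p_\epsilon}(P)=\epsilon+O(\epsilon^2)$, this is \eqref{eq:ratio}. So Positivity on $\sfK$ forces $\beta\geq0$. The converse holds because information games are monotone.
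\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix finite state spaces with at least two elements each, and let $\sfK$ be the set of their information games. Let $\sfH$ be closed under addition, with $\sfK\subseteq\sfH\subseteq\sfG_0$. The following are equivalent for a value $\phi$ on $\sfH$.
\begin{enumerate}
\item $\phi$ is the restriction of a random-order value.
\item $\phi$ is additive, and it satisfies Efficiency, Positivity, and Null player axiom on $\sfK$.
\end{enumerate}
In this case, the random-order value is determined as a map on $\sfG$ by its restriction to $\sfK$.
\end{theorem}
\begin{proof}
The implication $1.\Rightarrow2.$ is clear. Assume the second condition.

First, we extend $\phi$ to a linear map. By Lemma \ref{lem:ball}, the set $\sfK^+\subseteq\sfH$ contains a ball $U$ of $\sfG_0$. Let $z$ be its center. For any $v\in\sfG_0$ and a large integer $k$, both $kz$ and $kz+v=k(z+v/k)$ belong to $\sfK^+$. So every game in $\sfG_0$ is a difference of two games in $\sfH$. Put
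\[
\bar\phi(a-b)=\phi(a)-\phi(b),\qquad a,b\in\sfH.
\]
If $a-b=a'-b'$, then $a+b'=a'+b$, and Additivity shows that $\bar\phi$ is well defined. It is additive on $\sfG_0$ and extends $\phi$. Efficiency and Positivity on $\sfK$, together with Additivity, imply
\[
0\leq\phi_A(v)\leq v(P),\qquad v\in\sfK^+,\ A\in P.
\]
Thus $\bar\phi$ is bounded on $U$. An additive map bounded on a ball is continuous, and therefore linear.

Next, $\sfK$ spans $\sfG_0$ by Lemma \ref{lem:ball}. The linear functional $v\mapsto\sum_A\bar\phi_A(v)-v(P)$ vanishes on $\sfK$, so $\bar\phi$ is efficient on $\sfG_0$. By Proposition \ref{pro:linear}, $\bar\phi$ has the form \eqref{eq:form} with $\beta\geq0$. Lemma \ref{lem:flow} shows that it is the restriction of a random-order value.

Finally, two random-order values that agree on $\sfK$ agree on its span $\sfG_0$. They also agree on $u_{S_0}$, where both give $1$ to the player $\emptyset$ and $0$ to the others. Hence they agree on $\sfG$.
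\end{proof}

Two choices of $\sfH$ are of particular interest.
\begin{itemize}
\item Let $\sfH$ consist of the information games with $n$ inputs on \emph{all} finite state spaces, and let $\sfK$ be the set of binary ones. By \eqref{eq:sum}, $\sfH$ is closed under addition, and Additivity is precisely additivity over independent systems. An additive rule that satisfies the other three axioms for binary variables is therefore a random-order value for all finite variables.
\item Let $\sfH=\sfG_0$, and let $\phi$ be a value on $\sfG$ with the four properties in \cite[Proposition 2]{KVV}. Then $\phi$ agrees with some $\phi^r$ on $\sfG_0$. It also agrees with $\phi^r$ on $u_{S_0}$, by Efficiency and Null player axiom. Random-order values are sharing values, so we recover the nontrivial implication of that proposition.
\end{itemize}

\subsection{Sharing values and selectors}
A \emph{sharing system} $q$ assigns to every nonempty coalition $T$ a probability distribution $q(T,\cdot)$ concentrated on $T^*$. Its \emph{sharing value} is
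\[
\pi^q_A(v)=\sum_{T:\ A\in T^*}q(T,A)\,\hat v(T).
\]
This value is linear and satisfies Efficiency and Null player axiom \cite[Lemma 5]{KVV}.

A \emph{selector} $\alpha$ chooses a player $\alpha(T)\in T^*$ in every nonempty coalition $T$; see \cite{DHP,KVV}. It is \emph{consistent} if $\alpha(S)=\alpha(T)$ whenever $S\subseteq T$ and $\alpha(T)\in S^*$. A probability distribution $\rho$ over selectors induces the sharing system
\[
q_\rho(T,A)=\rho\{\alpha\mid\alpha(T)=A\},
\]
and every sharing system arises in this way. It was left open in \cite{KVV} which distributions $\rho$ induce a positive value.

\begin{proposition}\label{pro:sharing}
Let $\rho$ be a distribution over selectors and $q=q_\rho$. The following are equivalent.
\begin{enumerate}
\item $\pi^q(v_p)$ is nonnegative for every binary distribution $p$.
\item For every edge $(S,A)$,
\[
\sum_{\calC\subseteq N(S)-A}(-1)^{|\calC|}\,\rho\bigl\{\alpha\bigm|\alpha\bigl((S+A)\cup\calC\bigr)=A\bigr\}\geq0.
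\]
\item $\pi^q$ is a random-order value.
\item $\pi^q$ is nonnegative on all monotone games.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\pi^q_A(u_T)=q(T,A)$, so the sum in the second condition is the coefficient \eqref{eq:beta}. The implication $1.\Rightarrow2.$ is contained in Proposition \ref{pro:linear}. Under the second condition, Lemma \ref{lem:flow} gives $\pi^q=\phi^r$ on $\sfG_0$ for some $r$, and the two values also agree on $u_{S_0}$. This proves $2.\Rightarrow3.$ The implications $3.\Rightarrow4.\Rightarrow1.$ are immediate.
\end{proof}

The new part of Proposition \ref{pro:sharing} is the sufficiency of the first condition. The inequalities in the second are the analogue for down-sets of the Block--Marschak inequalities \cite{Falmagne}. For standard games, the last three conditions are treated in \cite{Weber,DLV}.

\begin{remark}
The equivalence of the last two conditions corrects the statement in \cite[Section 3.3]{KVV} that the random-order values form a \emph{proper} subclass of the positive sharing values. That statement rests on a positive value whose representation uses an inconsistent selector. Different distributions $\rho$ can induce the same value, however, and a positive value always has a representation by consistent selectors alone.
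\end{remark}

Two sharing values are reported in \cite{KVV} to be negative on some monotone games. This does not by itself exclude them as solutions of the information decomposition problem. Formula \eqref{eq:ratio} does.

\begin{example}[Priority value and proportional value]
Let $n\geq3$, $A=\{1\}$, and $C=\{2,\dots,n\}$. Let $S$ consist of the proper subsets of $C$. Then $N(S)=\{A,C\}$ and $\chi(S)=(-1)^n$, so the first construction of Lemma \ref{lem:edge} applies. With probability $\epsilon$, all inputs are $0$ and $Y=1$. Otherwise, $\bX$ is uniform over $V$ and the nonempty proper subsets of $C$, and $Y$ is an independent fair coin. By \eqref{eq:beta} and \eqref{eq:ratio}, the fraction of the mutual information that $\pi^q$ assigns to $X_1$ converges to
\[
q(S+A,A)-q(S+A+C,A).
\]
The \emph{priority value} splits each dividend equally among the maximal players. Its limit is $\frac1n-\frac12$, which is negative for $n\geq3$. The \emph{proportional value} splits each dividend in proportion to the cardinalities of the maximal players. Its limit is
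\[
\frac1{1+(n-1)(n-2)}-\frac1n,
\]
which is negative for $n\geq4$.
\end{example}

It was conjectured in \cite[Section 3.3]{KVV} that if $\pi^{q_\rho}$ is positive, then $\rho$ gives probability at most $\frac12$ to the inconsistent selectors. This probability can in fact be $1$. The phenomenon is familiar from stochastic choice \cite{CP}.

\begin{example}
Let $n\geq3$ and let $q$ be the sharing system of the hierarchical value. Write $\langle i,j\rangle$ for the coalition $\{\emptyset,\{i\},\{j\}\}$, and similarly for three inputs. By symmetry, $q(\langle i,j\rangle,\{i\})=\frac12$. Define a random selector as follows. On the coalitions
\[
\langle1,2\rangle,\qquad\langle2,3\rangle,\qquad\langle1,3\rangle,
\]
it chooses $\{1\},\{2\},\{3\}$, respectively, with probability $\frac12$, and $\{2\},\{3\},\{1\}$ otherwise. On every other coalition $T$ it chooses independently according to $q(T,\cdot)$. Its law $\rho$ satisfies $q_\rho=q$, so the induced value is positive. The player chosen in $\langle1,2,3\rangle$ is always rejected in one of the two displayed coalitions containing it. Hence every selector in the support of $\rho$ is inconsistent.
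\end{example}

\subsection{Other characterizations}\label{sec:other}
Weber \cite{Weber} characterized the random-order values of standard games by linearity, efficiency, positivity, and a dummy player axiom. His approach was carried over to convex geometries, which include lattices of down-sets, by Bilbao \cite{Bilbao}. Aguilera, Di Marco, and Escalante \cite{Aguilera} described the linear efficient values with the null player property by unit flows, for arbitrary families of coalitions. Algaba, R\'emila, and Solal \cite{ARS} extended this description to coalition configurations. Random-order values with precedence constraints have recently been axiomatized for applications in machine learning as well \cite{Lee}. These results impose their axioms on the entire space of games.

Gilboa and Monderer \cite{GM} studied the axioms on linear subspaces of games. That restriction is of a different kind. The span of $\sfK$ is all of $\sfG_0$, so positivity on the span would concern every monotone game in $\sfG_0$. Theorem \ref{thm:main} uses only games of distributions. We are not aware of an earlier characterization on such a domain with fixed state spaces.

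\section{Conclusions}\label{sec:concl}
We considered decompositions of mutual information that depend on the distribution only through its information game. Those that are additive over independent systems, and satisfy Efficiency, Positivity, and Null player axiom for binary variables, are exactly the random-order values (Theorem \ref{thm:main}). For a linear value satisfying Null player axiom on binary information games, each coefficient is the limiting share of a predictor in an explicit binary system (Proposition \ref{pro:linear}). This determines which sharing values solve the information decomposition problem (Proposition \ref{pro:sharing}).

Several questions remain. Our distributions have dependent inputs and, in general, states of probability zero. We do not know which values appear if the axioms are imposed only for independent inputs, or only for strictly positive distributions. Also, Lemma \ref{lem:edge} shows that the marginal contributions of a \emph{single} predictor obey no homogeneous linear inequalities on $\sfK$ beyond those implied by nonnegativity. Inequalities involving several predictors are not excluded, and it would be interesting to describe the closed convex cone generated by the binary information games.

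\end{document}
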